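# Near-Tight Bounds in Network Size for Differentially Private Routing of Average Demand

Claude

*Autonomous unpublished manuscript*

## Abstract

Tsao, Gopalakrishnan, Yang and Pavone proposed publishing a differentially private routing policy learned from $N$ days of trip requests, with $T$ minutes observed each day. We determine, up to logarithmic factors, the worst-case additive loss of such a policy when it serves the average daily demand. On directed networks with $n$ vertices, $m$ edges and affine latencies of slope at most one, the optimal excess travel time is
$$\widetilde\Theta\!\left(\frac{n\sqrt m}{(\epsilon NT)^2}\right)$$
at every edge density. The optimal excess in the maximum link load is $\widetilde\Theta(n^{1/4}/(\epsilon NT))$. Here $0<\epsilon\le1$ and $0<\delta\le\epsilon/500$, and the hidden factors are polylogarithmic in $n$ and $1/\delta$. The upper bounds need no strong convexity and do not grow with the volume of traffic. The travel-time lower bound also holds when each day's travel time is evaluated separately and then averaged. For that objective, a four-vertex example rules out the $N^{-2}$ rate.

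## 1 Introduction

A network operator can reduce congestion by adapting routes to the observed demand. The routes then carry information about the trips from which they were computed. Tsao et al. [TGYP22] showed that a feasible flow cannot in general be published with differential privacy. They proposed publishing a *routing policy* instead, which prescribes a unit flow for every origin and destination, whether or not anyone travels between them.

Their algorithm converges to the optimal policy as the data set grows. Its guarantee requires strong convexity, which they obtain by adding a regularizer to the travel time. Its constants depend on that regularizer and on the volume of traffic. They give no quantitative lower bound for policies, so it is unclear how much of the loss is required by privacy.

Two features make this question specific to routing. First, a lower bound must extract information from the policy, which reports no traffic counts. Second, requests cannot consume arbitrary sets of links, as they can in general resource allocation. Optimal routes are shortest paths under common marginal costs, and this restricts how they overlap. We show that the overlap of shortest paths determines the worst-case cost of privacy.

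### 1.1 Statement of Contributions

Let $h=1/(NT)$ be the contribution of one request to the average demand. For $0<\epsilon\le1$ and $0<\delta\le\epsilon/500$, we prove the following worst-case bounds on the expected excess when routing the average demand.

| Objective | Lower bound | Upper bound |
|---|---|---|
| Total travel time, affine latencies of slope at most 1 | $\Omega\!\left(\dfrac{n\sqrt m}{\log(2n^2/m)}\cdot\dfrac{h^2}{\epsilon^2}\right)$ | $O\!\left(n\sqrt m\,\log\frac1\delta\cdot\dfrac{h^2}{\epsilon^2}\right)$ |
| Maximum link load | $\Omega\!\left(\dfrac{n^{1/4}}{\log^{3/2}n}\cdot\dfrac h\epsilon\right)$ | $O\!\left(n^{1/4}\log n\sqrt{\log\frac1\delta}\cdot\dfrac h\epsilon\right)$ |

The lower bounds (Theorems 1 and 2) apply to all private algorithms, regardless of running time. The first also covers the unregularized empirical and stochastic problems of [TGYP22].

One algorithm gives both upper bounds (Theorem 4). The first extends to all smooth, convex, nondecreasing link costs. The second treats a nonsmooth objective, a direction that [TGYP22] left for future work. Proposition 1 shows that the travel-time upper bound cannot extend to their empirical problem with arbitrary daily variation.

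### 1.2 Related Work

The guarantee in [TGYP22] bounds the distance to the optimal policy of an $\alpha$-strongly convex objective. Its privacy term is $O(Cn\sqrt m\,h\sqrt{\log(1/\delta)}/(\alpha\epsilon))$. In their affine model, $C$ contains a term of order $\lambda_{\max}n^2\sqrt m$, where $\lambda_{\max}$ bounds the demand. Their factor $n\sqrt m$ is the square root of the policy's dimension and multiplies a distance. Ours multiplies a squared error and has a different origin.

Routing has also been studied under joint differential privacy, where each user receives only their own route. For $S$ users with unsplittable requests, Rogers et al. [RRUW15] obtain error $\widetilde O(\sqrt S\,m^{5/4}/\sqrt\epsilon)$ in average latency. Hsu et al. [HHRW16] solve multicommodity flow using noisy prices. Their noise scales with the square root of the path length, which can be $\sqrt n$. Huang and Zhu [HZ18] show that general packing with $m$ resources requires, and can be solved with, supply scaling as $\sqrt m/\epsilon$ up to logarithms. Their hard instances use arbitrary bundles of resources. We borrow the use of noisy prices from this literature. From [HZ18] we borrow the idea of adding flexible users whose allocations reveal private loads.

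Another line of work protects data stored on edges and releases sums along shortest paths. For public paths, error $\widetilde O(n^{1/4})$ is achievable [DGUW23, ABDGW25] and nearly optimal [BDG+24]. The load queries in our algorithm are the transposes of those queries, so the exponent $1/4$ in Lemma 5(b) is due to that literature. Our layered graph is a version of the hopset construction of Bodwin and Hoppenworth [BH23], with the bit-reversal ordering used in [VXX24, TE26].

We also use standard tools: correlated Gaussian noise and matrix-norm lower bounds for linear queries [NTZ13, ENU20, HUU23], the trace method [CL01], chaining [Mat95], and the Frank–Wolfe method [FW56]. To our knowledge, the reduction from shortest-path counts to routing policies and the resulting near-tight rates for private routing are new.

## 2 Model

This section recalls the model of [TGYP22] and specifies the objectives.

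### 2.1 Network, Demand, and Routing Policies

**Definition 1 (Network).** A network is a strongly connected directed graph $G=(V,E)$ without loops or parallel edges. It has $n\ge2$ vertices and $m$ edges, so $n\le m\le n^2$. Edge $e$ has a nonnegative, nondecreasing latency function $f_e$. The graph and the latencies are public.

**Definition 2 (Data set).** A data set consists of daily demand matrices $\Lambda_1,\dots,\Lambda_N$. The integer $T\Lambda_t(o,d)$ counts the requests from $o$ to $d$ on day $t$. We write $\bar\Lambda=\frac1N\sum_t\Lambda_t$ and $h=1/(NT)$.

All entries are at most a public bound $\lambda_{\max}$. In our upper bounds this affects only the running time. In our lower bounds it is taken large enough to admit the data sets constructed.

**Definition 3 (Routing policy).** A policy $x$ gives each pair $(o,d)$ a probability distribution over simple paths from $o$ to $d$. Let $x^{(o,d)}\in[0,1]^E$ be the expected incidence vector. The link loads, total travel time and maximum load are
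$$y(x,\Lambda)=\sum_{o,d}\Lambda(o,d)\,x^{(o,d)},\qquad F(x,\Lambda)=\sum_e y_ef_e(y_e),\qquad \Psi(x,\Lambda)=\max_e y_e .$$

The unit flows of [TGYP22] may contain cycles. Removing them preserves privacy and increases no load, so Definition 3 loses nothing.

We consider three travel-time objectives:
$$\text{(P1)}\quad F(x,\bar\Lambda),\qquad\quad \text{(P2)}\quad \frac1N\sum_tF(x,\Lambda_t),\qquad\quad \text{(P3)}\quad \mathbb E_{\Lambda\sim\mathcal Q}F(x,\Lambda).$$
In (P3), the days are independent samples from an unknown distribution $\mathcal Q$. Objective (P1) is the deterministic problem of [TGYP22] at the average demand, and it is the quantity their experiments evaluate. Objectives (P2) and (P3) are their empirical and stochastic problems. The *excess* of a policy is its objective value minus the minimum over all policies.

### 2.2 Privacy Requirements

**Definition 4 (Request-level privacy).** Two data sets are adjacent if they differ by adding or removing one request. An algorithm $\mathcal M$ is $(\epsilon,\delta)$-differentially private if, for all adjacent $L,L'$ and all events $\mathcal E$,
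$$\Pr[\mathcal M(L)\in\mathcal E]\le e^\epsilon\Pr[\mathcal M(L')\in\mathcal E]+\delta .$$

## 3 Lower Bounds for Private Routing Policies

Throughout this section, $0<\epsilon\le1$ and $0\le\delta\le\epsilon/500$. The parameters $N$ and $T$ are arbitrary, and the hard network may depend on them and on $\epsilon$. All implied constants are absolute.

**Theorem 1 (Travel time).** *Let $57\le n\le m\le n^2$. There is a network with at most $n$ vertices and $m$ edges, and latencies $f_e(y)=c_e+q_ey$ with $c_e\ge0$ and $q_e\in\{0,1\}$, on which every $(\epsilon,\delta)$-differentially private algorithm has expected excess*
$$\Omega\!\left(\frac{n\sqrt m}{(\epsilon NT)^2\log(2n^2/m)}\right)$$
*in each of the following settings:*

1. *for (P1), on some data set with $O(n\sqrt m/\epsilon)$ requests;*
2. *for (P2), on some data set;*
3. *for (P3), under some bounded distribution with independent entries.*

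**Theorem 2 (Maximum load).** *For every $n\ge18$, there is a network with at most $n$ vertices and $O(n)$ edges on which every $(\epsilon,\delta)$-differentially private algorithm has, on some data set, expected excess*
$$\Omega\!\left(\frac{n^{1/4}}{\epsilon NT\log^{3/2}n}\right)$$
*for the objective $\Psi(x,\bar\Lambda)$.*

Both proofs use two copies of a layered graph. Each private bit decides which copy contains a small group of long trips. For each edge there are also public trips, which may cross it in either copy. A good policy must use the public trips to offset the imbalance caused by the long trips. In doing so it reveals that imbalance.

### 3.1 A Layered Graph

Let $K\ge1$ be an integer and $\ell$ a power of two. Let $\pi$ be the permutation of $\{0,\dots,\ell-1\}$ that reverses the $\log_2\ell$ binary digits.

The *core* has vertices $(i,a)$ with $0\le i\le\ell$ and $a\in\mathbb Z_{2K\ell}$. For $i<\ell$ and each *step* $j\in\{0,\dots,K\}$, it has an edge from $(i,a)$ to $(i+1,a+j)$ with price
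$$w_e=K^2\ell+\sum_{t=1}^{j}\bigl(t\ell-\pi(i)\bigr)\ \in\ [K^2\ell,\,2K^2\ell].$$
There are $m_0=2K(K+1)\ell^2$ core edges.

For each start $(0,a)$ and each *slope* $s\in\{0,\dots,K\ell-1\}$, define a *trunk path* with $\ell$ edges, whose step at layer $i$ is
$$j_i(s)=\left\lfloor\frac{s+\pi(i)}{\ell}\right\rfloor .$$
These steps sum to $s$, so different trunk paths have different endpoint pairs. There are $p=2K^2\ell^2\ge m_0/2$ trunk paths. Let $A\in\{0,1\}^{m_0\times p}$ be their edge incidence matrix, and let $H=\sum_{g=1}^\ell1/g$. We write $\|A\|_*$ for the sum of the singular values of $A$.

**Lemma 1.** *Every trunk path is cheaper, by at least $1$, than every other core path with the same endpoints. Every edge lies on at most $\ell$ trunk paths. Moreover, $\|A\|_*^2\ge p^2\ell/(8H)$.*

*Proof.* Consider a path with the same endpoints as a trunk path of slope $s$. Its steps sum to a number in $[0,K\ell]$ that is congruent to $s$ modulo $2K\ell$, so they sum to $s$. The numbers $t\ell-\pi(i)$, for $1\le t\le K$ and $0\le i<\ell$, list $1,\dots,K\ell$ without repetition. The path pays $K^2\ell^2$ plus $s$ of these numbers, and this set of numbers determines its steps. The trunk path pays exactly $1,\dots,s$. This proves the first claim.

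A slope and one edge determine a trunk path. At most $\ell$ slopes give any one value of $j_i(s)$. This proves the second claim.

For the third, fix two edges of a trunk path, at layers $i\le i'$, and put $g=i'-i+1$. By the first claim, all trunk paths containing both edges agree between them. The interval $[i,i']$ contains an aligned dyadic block of some size $B>g/4$. On this block, $\pi$ takes all $B$ values in one residue class modulo $\ell/B$.

If $s'-s\ge\ell/B$, there are therefore an integer $v\in(s,s']$ and an index $t$ in the block such that $\ell$ divides $v+\pi(t)$. Then $j_t(s')>j_t(s)$. Hence at most $\ell/B\le4\ell/g$ trunk paths contain both edges. Summing over ordered pairs of edges on each path gives
$$\|A^\top A\|_F^2=\sum_{P,P'}|P\cap P'|^2\le p\sum_{i,i'}\frac{4\ell}{|i-i'|+1}\le8p\ell^2H .$$
Hölder's inequality for the singular values gives $\|A\|_*^2\ge\|A\|_F^6/\|A^\top A\|_F^2$. The claim follows from $\|A\|_F^2=p\ell$. ∎

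### 3.2 Privacy Prevents Accurate Estimation of Loads

Set $\gamma=1/100$ and $k=\lfloor1/\epsilon\rfloor\ge1/(2\epsilon)$.

**Lemma 2.** *Suppose two random data sets can be coupled to differ by $r$ additions and removals of requests, where $\mathbb Er\le4k$. Then the output laws of an $(\epsilon,\delta)$-differentially private algorithm on them have total variation distance at most $1-\gamma$.*

*Proof.* For fixed data sets at distance $r$, iterating Definition 4 gives
$$\Pr[\mathcal M(L')\in\mathcal E]\ge e^{-r\epsilon}\Pr[\mathcal M(L)\in\mathcal E]-r\delta .$$
Their output laws are thus within distance $1-e^{-r\epsilon}+r\delta$. This expression is increasing and concave in $r$. Averaging over the coupling bounds the distance by $1-e^{-4}+4/500\le0.99$. ∎

**Lemma 3.** *Let $z$ be uniform on $\{\pm1\}^p$. Suppose that flipping any one coordinate of $z$ changes the conditional law of a random variable $X$ by at most $1-\gamma$ in total variation. Then every function $v$ satisfies*
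$$\mathbb E\|Az-v(X)\|_2^2\ge\frac{\gamma p\ell}{8H},\qquad \mathbb E\|Az-v(X)\|_1=\Omega\!\left(\frac{m_0\sqrt\ell}{H^{3/2}}\right).$$

*Proof.* Fix all coordinates except $z_P$. Let $\varphi_+$ and $\varphi_-$ be the two conditional densities of $X$ with respect to a common measure. The expected posterior variance of $z_P$ is
$$\int\frac{2\varphi_+\varphi_-}{\varphi_++\varphi_-}\ \ge\ \int\min(\varphi_+,\varphi_-)\ \ge\ \gamma .$$
Let $C=\mathbb E\operatorname{Cov}(z\mid X)$. Further conditioning cannot increase expected variance, so for every vector $\theta$ and every $P$,
$$\theta^\top C\theta\ge\mathbb E\operatorname{Var}(\theta^\top z\mid X,z_{-P})\ge\gamma\theta_P^2 .$$
Thus $C$ is positive definite. Taking $\theta$ to be column $P$ of $C^{-1}$ gives $(C^{-1})_{PP}\le1/\gamma$.

Put $\zeta=A(z-\mathbb E[z\mid X])$. Then
$$\|A\|_*^2\le\|AC^{1/2}\|_F^2\,\|C^{-1/2}\|_F^2\le\frac p\gamma\,\mathbb E\|\zeta\|_2^2 .$$
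Lemma 1 now gives $\mathbb E\|\zeta\|_2^2\ge\gamma p\ell/(8H)$. The first bound follows because conditional expectation minimizes squared error.

Each $(Az)_e$ is a sum of at most $\ell$ independent signs, so $\mathbb E\zeta_e^4\le16\,\mathbb E(Az)_e^4\le48\ell^2$. By Hölder's inequality,
$$\mathbb E\|\zeta\|_1\ge\frac{(\mathbb E\|\zeta\|_2^2)^{3/2}}{(48m_0\ell^2)^{1/2}}=\Omega\!\left(\frac{m_0\sqrt\ell}{H^{3/2}}\right).$$
Finally, $\zeta$ equals $Az-v(X)$ minus its conditional mean given $X$. Hence $\mathbb E\|\zeta\|_1\le2\,\mathbb E\|Az-v(X)\|_1$. ∎

### 3.3 Reading Loads from a Policy

We now build the network. Take two copies of the core, indexed by $\sigma\in\{+,-\}$, with the prices above. For each core vertex $u$, add two vertices and the edges
$$\mathrm{src}(u)\to u^\sigma,\qquad u^\sigma\to\mathrm{snk}(u)\qquad(\sigma=\pm).$$
To make the network strongly connected, add vertices $r,r'$ and an edge $(r,r')$ of price $3K^2\ell^2$. Also add edges $v\to r$ and $r'\to v$ for every other vertex $v$. All added edges except $(r,r')$ have price zero.

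The core has at most $4K\ell^2$ vertices and $4K^2\ell^2$ edges. The network therefore has at most $18K\ell^2$ vertices and $57K^2\ell^2$ edges.

We use three kinds of origin–destination pairs, each with *designated routes*.

- The *trunk pair* $(P,\sigma)$ joins the endpoints of $P$ in copy $\sigma$. Its designated route is $P^\sigma$.
- The *balancing pair* of a core edge $e=(u,v)$ is $(\mathrm{src}(u),\mathrm{snk}(v))$. Its two designated routes are the three-edge paths through $e^+$ and $e^-$.
- A *background pair* joins the endpoints of an edge of positive price. Its designated route is that edge.

Designated routes are cheapest, and every other route for these pairs costs at least $1$ more. To see this, note first that $(r,r')$ is the only simple path between its endpoints. For the other pairs, designated routes cost at most $2K^2\ell^2$, so a route through $(r,r')$ is too expensive. A route avoiding $(r,r')$ cannot change copies, so the claim follows from the layering and Lemma 1.

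For the rest of this subsection and the next two, measure demand and load in units of $h$. The average demand is then the matrix of total request counts. Fix a public demand $\Lambda^0$. For $z\in\{\pm1\}^p$, obtain $\Lambda^z$ by adding $2k$ requests to each trunk pair $(P,z_P)$.

For a load vector $y$, define its imbalance $\Delta y\in\mathbb R^{m_0}$ by $(\Delta y)_e=(y_{e^+}-y_{e^-})/2$. For a policy $x$, put
$$u(x)=\Delta y(x,\Lambda^0),\qquad \tau_z(x)=\sum_P\Pr\bigl[x\text{ does not route }(P,z_P)\text{ on }P^{z_P}\bigr]\le p .$$
The vector $u(x)$ can be computed from the published policy alone.

If the added requests follow their designated routes, they contribute exactly $kAz$ to the imbalance. A deviation probability $\tau$ changes each coordinate of a unit flow by at most $\tau$. Hence
$$\bigl\|\Delta y(x,\Lambda^z)-u(x)-kAz\bigr\|_\infty\le2k\,\tau_z(x).\tag{1}$$

In both proofs, $\Lambda^0$ gives each balancing pair $2M$ requests, where $M\ge k\ell$. Let $x_z$ be a policy that uses only designated routes for the pairs above and sends $M-\sigma k(Az)_e$ of the balancing demand of $e$ through $e^\sigma$. This is possible because $|(Az)_e|\le\ell$. Under $x_z$, the balancing requests and the added requests together put the same load
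$$\mu_e=M+k(A\mathbf 1)_e\le2M\tag{2}$$
on $e^+$ and on $e^-$.

### 3.4 Proof of Theorem 1

Take $K=\lceil m/(100n)\rceil$. Let $\ell$ be the largest power of two with $18K\ell^2\le n$ and $57K^2\ell^2\le m$. The value $\ell=1$ qualifies, since either $K=1$ or $K\le m/(50n)$. We have
$$K=\Theta(m/n),\qquad \ell=\Theta(n/\sqrt m),\qquad p\ell=\Theta(n\sqrt m),\qquad H=O(\log(2n^2/m)).$$

Set $q_e=1$ on both copies of the core and $q_e=0$ elsewhere. Set $c_e=hJw_e$, where
$$J=4k\ell^2N+12kN^2m_0p .$$
With loads in units of $h$ and travel time in units of $h^2$, the objective is $\sum_e(Jw_ey_e+q_ey_e^2)$. Let $\Lambda^0$ consist only of the balancing requests. Take $M=k\ell$ for (P1), and $M=k\ell N$ for (P2) and (P3).

Fix a policy $x$, and write $y=y(x,\Lambda^z)$ and $y^z=y(x_z,\Lambda^z)$. Expanding the quadratic gives
$$F(x,\Lambda^z)-F(x_z,\Lambda^z)=\sum_eq_e(y_e-y^z_e)^2+\sum_e(Jw_e+2q_ey^z_e)(y_e-y^z_e).$$
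The first sum is at least $2\|\Delta y\|_2^2$, because $\Delta y^z=0$.

For the second sum, regard $Jw_e+2q_ey^z_e$ as an edge length. By (2), the two designated routes of a balancing pair have equal length. Also by (2), the terms $2q_ey^z_e$ add at most $4M\ell$ to any designated route. Every other route is therefore longer by at least $J-4M\ell\ge12kN^2m_0p$. The second sum is thus at least $24k^2N^2m_0p\,\tau_z(x)$.

By (1) and $\tau_z(x)\le p$,
$$\|u(x)+kAz\|_2^2\le2\|\Delta y\|_2^2+8k^2m_0p\,\tau_z(x).$$
Combining these estimates yields
$$F(x,\Lambda^z)-F(x_z,\Lambda^z)\ge\|u(x)+kAz\|_2^2+16k^2N^2m_0p\,\tau_z(x).\tag{3}$$

It remains to distribute the requests over days.

- For (P1), put all requests on day 1. There are $2k\ell m_0+2kp=O(n\sqrt m/\epsilon)$ of them.
- For (P2), spread the balancing requests equally over the days and put the trunk requests on day 1.
- For (P3), use the same fixed daily balancing demand. Each day, give each pair $(P,z_P)$ an independent $\mathrm{Binomial}(2k,1/N)$ number of requests.

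In the last two cases, the daily demand $\Lambda$ is $N$ times the daily count in our units, and its mean is $\Lambda^z$. For (P2), the mean is over a uniformly chosen day. Extending $y(x,\cdot)$ linearly, the objective equals $F(x,\Lambda^z)+W(x)$, where
$$W(x)=\mathbb E\sum_eq_e\,y_e(x,\Lambda-\Lambda^z)^2 .$$
The matrix $\Lambda-\Lambda^z$ is supported on the $p$ pairs $(P,z_P)$, and its entries have magnitude at most $2kN$. So each $y_e(x,\Lambda-\Lambda^z)$ has magnitude at most $2kNp$, and it differs from its value at $x_z$ by at most $2kN\tau_z(x)$. Summing over the $2m_0$ edges with $q_e=1$ gives
$$W(x_z)-W(x)\le16k^2N^2m_0p\,\tau_z(x).$$
By (3), the excess of $x$ is at least $\|u(x)+kAz\|_2^2$ in all three settings.

Now draw $z$ uniformly, and let $X$ be the algorithm's output. Flipping $z_P$ moves the requests of $P$ to the other copy. This takes $4k$ additions and removals, in expectation in the case of (P3). Lemma 2 therefore lets us apply Lemma 3 with $v=-u/k$. The expected excess, averaged over $z$, is at least $\gamma k^2p\ell/(8H)$, so the same holds for some fixed $z$. Restoring the factor $h^2$ proves the theorem. ∎

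### 3.5 Proof of Theorem 2

Take $K=1$, and let $\ell$ be the largest power of two with $18\ell^2\le n$. Then $m_0=4\ell^2$, core prices lie in $[\ell,2\ell]$, and the prices in the whole network sum to at most $5m_0\ell$. The prices now serve only in the analysis.

Set $M=10km_0\ell$ and $J=4M\ell$. Let $\Lambda^0$ be the sum of the following demands:

- $2M$ on each balancing pair;
- $M$ on each trunk pair, in both copies;
- $J-M-(M+k)(A\mathbf 1)_e\ge0$ on the background pair of each $e^\sigma$;
- $J$ on the pair $(r,r')$.

Put all requests on day 1. By (2), the policy $x_z$ loads every edge of positive price to exactly $J$. Every other edge serves at most two balancing pairs and carries at most $4M\le J$.

Since $x_z$ uses cheapest routes, the loads $y=y(x,\Lambda^z)$ of any policy satisfy
$$\sum_ew_ey_e\ge J\sum_ew_e+M\tau_z(x).$$
The optimal maximum load is therefore $J$. Writing $\beta=\Psi(x,\Lambda^z)-J$ for the excess, we obtain
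$$\sum_ew_e(J+\beta-y_e)+M\tau_z(x)\le5m_0\ell\beta .$$
Every term on the left is nonnegative. Thus $\tau_z(x)\le\beta/(2k)$, and the numbers $J+\beta-y_e$ sum to at most $5m_0\beta$ over the two copies of the core. The latter fact gives $\|\Delta y\|_1\le\frac52m_0\beta$. By (1),
$$\|u(x)+kAz\|_1\le4m_0\beta .$$
For uniform $z$, Lemmas 2 and 3 now give $\mathbb E\beta=\Omega(k\sqrt\ell/H^{3/2})$. Since $\ell=\Theta(\sqrt n)$, restoring the factor $h$ proves the theorem. ∎

### 3.6 Demand That Varies by Day

Objective (P2) has a further difficulty: the best route for a rare trip may depend on the day on which it occurs.

**Proposition 1.** *Let $N\ge2$ and $\lambda\ge4/(\epsilon T)$, with $T\lambda$ an integer. There is a four-vertex network with latencies $y$ and $0$ on which every $(\epsilon,\delta)$-differentially private algorithm has expected excess at least $\lambda/(200\epsilon NT)$ for (P2), on some data set with entries at most $\lambda$.*

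*Proof.* Give the edges $o\to a$ and $o\to b$ latency $y$. Give $a\to d$, $b\to d$ and $d\to o$ latency $0$. Let $\Lambda_1(o,a)=\Lambda_2(o,b)=\lambda$. The only other demand is $\mu=2k/T\le\lambda/2$ on $(o,d)$. It occurs on day 1 in one data set and on day 2 in the other.

Let $\theta$ be the probability that the policy routes $(o,d)$ through $a$. On the first data set, comparison with $\theta=0$ shows that the excess is at least
$$\frac{2\lambda\mu\theta+\mu^2(2\theta^2-2\theta)}N\ge\frac{\lambda\mu\theta}N .$$
By symmetry, it is at least $\lambda\mu(1-\theta)/N$ on the second. By Lemma 2, the two expectations of $\theta$ differ by at most $1-\gamma$. The two expected excesses therefore sum to at least $\gamma\lambda\mu/N$. The claim follows from $\mu\ge1/(\epsilon T)$. ∎

## 4 A Nearly Optimal Private Algorithm

We now nearly match Theorem 1 for (P1), and Theorem 2. For travel time we need the following condition.

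**Assumption 1 (Smooth link costs).** Each function $y\mapsto yf_e(y)$ is convex and nondecreasing on $[0,\infty)$, and its derivative is $\kappa$-Lipschitz, where $\kappa>0$.

Affine latencies of slope at most one satisfy this with $\kappa=2$, whatever their constant terms.

Call a family of simple paths *consistent* if any two paths that both visit $u$ before $v$ agree between $u$ and $v$. For nonnegative edge lengths, number the edges and break ties between shortest paths by minimizing $\sum_{e\in P}2^{\mathrm{index}(e)}$. The chosen paths are unique and closed under taking subpaths, so they are consistent.

**Lemma 4 (Noise covariance).** *For any consistent family, one can compute in polynomial time a positive definite matrix $\Sigma$ such that $aa^\top\preceq\Sigma$ for every incidence vector $a$ in the family. The matrix can be chosen to satisfy either*

*(a) $\operatorname{tr}\Sigma\le208\,n\sqrt m$, or*

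*(b) $\max_e\Sigma_{ee}\le1800\sqrt n$.*

Appendix A derives this from the weighted estimates in Lemma 5. The algorithm takes a public function $\Phi:\mathbb R^E\to\mathbb R$ that is convex, differentiable and nondecreasing in each coordinate. Throughout this section, $0<\epsilon\le1$ and $0<\delta\le1/2$.

> **Algorithm 1: Frank–Wolfe with correlated noise**
>
> **Input:** the data set, $(\epsilon,\delta)$, the function $\Phi$, and a number of rounds $R$.
>
> 1. Set $\rho=\epsilon^2/(16\ln(1/\delta))$ and $\hat y_0=0$.
> 2. For $t=1,\dots,R$:
>    - Let $x_t$ route all pairs on consistent shortest paths for the lengths $\nabla\Phi(\hat y_{t-1})$.
>    - Compute $\Sigma_t$ for these paths by Lemma 4.
>    - Draw $Z_t\sim\mathcal N\bigl(0,\frac{Rh^2}{2\rho}\Sigma_t\bigr)$.
>    - With $\eta_t=2/(t+1)$, set $\hat y_t=(1-\eta_t)\hat y_{t-1}+\eta_t\bigl(y(x_t,\bar\Lambda)+Z_t\bigr)$.
> 3. Return $x_{\rm alg}=\frac{2}{R(R+1)}\sum_{t=1}^Rt\,x_t$.

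**Theorem 3 (Privacy).** *Algorithm 1 satisfies request-level $(\epsilon,\delta)$-differential privacy.*

**Theorem 4 (Performance).** *There are choices of $\Phi$ and $R$, with $R$ polynomial in $n$, $N$ and $T\lambda_{\max}$, that give each of the following guarantees on every data set.*

*(a) Under Assumption 1, using Lemma 4(a),*
$$\mathbb EF(x_{\rm alg},\bar\Lambda)-\min_xF(x,\bar\Lambda)=O\!\left(\frac{\kappa\,n\sqrt m\,\log(1/\delta)}{(\epsilon NT)^2}\right).$$

*(b) Using Lemma 4(b),*
$$\mathbb E\Psi(x_{\rm alg},\bar\Lambda)-\min_x\Psi(x,\bar\Lambda)=O\!\left(\frac{n^{1/4}\log n\,\sqrt{\log(1/\delta)}}{\epsilon NT}\right).$$

Appendices B and C contain the proofs.

### 4.1 Discussion

The factor $n\sqrt m$ comes from balancing two sources of noise. Every path in a consistent family differs in $O(r)$ edges from one of about $(n/r)^2$ representatives. Independent noise on the edges hides these differences at total variance $O(mr)$. Hiding the choice of representative, through successively coarser representatives, costs $O(n^2/r)$. The two terms agree at $r=n/\sqrt m$. Up to a constant, this is also the number of layers in the hard network.

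The volume of traffic affects only the number of rounds. Using $R$ rounds multiplies the variance of each measurement by $R$, and averaging the measurements divides it by about $R$. The optimization error can therefore be made small without increasing the final noise.

## 5 Conclusions

For average demand and smooth convex link costs, the worst-case travel-time cost of privacy scales as $n\sqrt m/(\epsilon NT)^2$. Our upper and lower bounds differ by a factor $O(\log(2n^2/m)\log(1/\delta))$. For maximum load, the corresponding scale is $n^{1/4}/(\epsilon NT)$.

Several questions remain. Our lower bounds are additive and use directed networks with large free-flow times or large background traffic. They do not rule out small relative error, or better bounds on particular road networks. Our upper bounds require $\delta>0$. Finally, we have not determined the optimal dependence on network size for (P2) and (P3). Proposition 1 shows that the answer for (P2) must also involve the volume of traffic.

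## References

- **[ABDGW25]** V. Ashvinkumar, A. Bernstein, C. Deng, J. Gao, N. Wein. Low sensitivity hopsets. ITCS 2025.
- **[BDG+24]** G. Bodwin, C. Deng, J. Gao, G. Hoppenworth, J. Upadhyay, C. Wang. The discrepancy of shortest paths. ICALP 2024. arXiv:2401.15781.
- **[BH23]** G. Bodwin, G. Hoppenworth. Folklore sampling is optimal for exact hopsets: confirming the $\sqrt n$ barrier. FOCS 2023. arXiv:2304.02193.
- **[BS16]** M. Bun, T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. TCC 2016.
- **[CL01]** B. Chazelle, A. Lvov. A trace bound for the hereditary discrepancy. Discrete & Computational Geometry, 2001.
- **[DGUW23]** C. Deng, J. Gao, J. Upadhyay, C. Wang. Differentially private range query on shortest paths. WADS 2023.
- **[ENU20]** A. Edmonds, A. Nikolov, J. Ullman. The power of factorization mechanisms in local and central differential privacy. STOC 2020.
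- **[FW56]** M. Frank, P. Wolfe. An algorithm for quadratic programming. Naval Research Logistics Quarterly, 1956.
- **[HHRW16]** J. Hsu, Z. Huang, A. Roth, Z. S. Wu. Jointly private convex programming. SODA 2016. arXiv:1411.0998.
- **[HUU23]** M. Henzinger, J. Upadhyay, S. Upadhyay. Almost tight error bounds on differentially private continual counting. SODA 2023.
- **[HZ18]** Z. Huang, X. Zhu. Near optimal jointly private packing algorithms via dual multiplicative weight update. SODA 2018. arXiv:1905.00812.
- **[Mat95]** J. Matoušek. Tight upper bounds for the discrepancy of half-spaces. Discrete & Computational Geometry, 1995.
- **[NTZ13]** A. Nikolov, K. Talwar, L. Zhang. The geometry of differential privacy: the sparse and approximate cases. STOC 2013.
- **[RRUW15]** R. Rogers, A. Roth, J. Ullman, Z. S. Wu. Inducing approximately optimal flow using truthful mediators. EC 2015. arXiv:1502.04019.
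- **[TE26]** A. Tofighi Mohammadi, J. B. Ebrahimi. Differentially private all-pairs shortest path distances via two-sided recursion and multicommodity flow. arXiv:2612.43221, 2026.
- **[TGYP22]** M. Tsao, K. Gopalakrishnan, K. Yang, M. Pavone. Differentially private stochastic convex optimization for network routing applications. arXiv:2210.14489, 2022.
- **[VXX24]** V. Vassilevska Williams, Y. Xu, Z. Xu. Simpler and higher lower bounds for shortcut sets. SODA 2024.

## A Noise Covariance (Proof of Lemma 4)

Fix a consistent family and identify its paths with their incidence vectors. Let $\mathcal C$ be the convex set of symmetric matrices $\Sigma\succeq I$ that satisfy $\Sigma\succeq aa^\top$ for every path $a$ in the family.

**Lemma 5.** *(a) One can construct in polynomial time a matrix $\Sigma\in\mathcal C$ with $\operatorname{tr}\Sigma\le208\,n\sqrt m$.*

*(b) For every probability vector $q$ on $E$, some $\Sigma\in\mathcal C$ satisfies $\sum_eq_e\Sigma_{ee}\le1744\sqrt n$.*

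*Proof.* Give each vertex a positive integer weight $\omega(v)$, and let $S$ be the total weight. Put $\omega_{(u,v)}=\min(\omega(u),\omega(v))$ and $\|b\|_\omega^2=\sum_e\omega_eb_e^2\ge\|b\|_2^2$.

*Step 1: representatives.* We claim that for every integer $r\ge1$ there is a set $\mathcal N_r$ of at most $S^2/r^2$ paths of the family such that every path is within squared $\omega$-distance $4r$ of $\mathcal N_r\cup\{0\}$.

Replace each vertex $v$ by an ordered list of $\omega(v)$ distinct tokens, so that each path becomes a sequence of tokens. A path with fewer than $2r$ tokens has squared norm less than $2r$. With every other path, associate the $r^2$ ordered pairs consisting of one of its first $r$ tokens and one of its last $r$ tokens. Greedily choose a maximal set $\mathcal N_r$ of these paths whose sets of pairs are disjoint. Then $|\mathcal N_r|\le S^2/r^2$.

Every path $P$ with at least $2r$ tokens shares a pair with some $P'\in\mathcal N_r$. Let $u$ and $v$ be the vertices holding the two tokens, possibly with $u=v$. By consistency, $P$ and $P'$ agree from $u$ to $v$. On either path, the vertices strictly before $u$ have total weight less than $r$, and so do those strictly after $v$. Charge each edge before $u$ to its tail and each edge after $v$ to its head. This gives $\|P-P'\|_\omega^2\le4r$ and proves the claim.

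*Step 2: chaining.* Fix $r$ and put $r_j=2^jr$. The set $\mathcal N_{r_j}$ is empty once $r_j>S$. For $b\in\mathcal N_{r_j}$, let $d_j(b)$ be $b$ minus a nearest point of $\mathcal N_{r_{j+1}}\cup\{0\}$. Then $\|d_j(b)\|_\omega^2\le8r_j$.

Following nearest points until reaching $0$ expresses any path as
$$a=(a-b_0)+\sum_jd_j(b_j),\qquad \|a-b_0\|_2^2\le4r,$$
where each $b_j$ in the sum belongs to $\mathcal N_{r_j}$. Apply Cauchy–Schwarz with weight $\frac12$ on the first term and weight $\frac16(\frac23)^j$ on term $j$. These weights sum to at most one, so
$$aa^\top\preceq\Sigma:=8rI+\Gamma,\qquad \Gamma:=\sum_{j\ge0}6\left(\tfrac32\right)^j\sum_{b\in\mathcal N_{r_j}}d_j(b)d_j(b)^\top .$$
Thus $\Sigma\in\mathcal C$. Moreover,
$$\sum_e\omega_e\Gamma_{ee}\le\sum_{j\ge0}6\left(\tfrac32\right)^j\frac{S^2}{r_j^2}\cdot8r_j=\frac{192S^2}{r}.\tag{4}$$

*Step 3: choosing the weights.* For (a), take $\omega\equiv1$ and $r=\lceil n/\sqrt m\rceil\le2n/\sqrt m$. Then (4) gives
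$$\operatorname{tr}\Sigma\le8rm+192n^2/r\le208\,n\sqrt m .$$
Every step of the construction takes polynomial time.

For (b), take $\omega(v)=1+\lfloor n\sum_{e\ni v}q_e\rfloor$ and $r=\lceil\sqrt n\rceil$. Then $S\le3n$ and $q_e\le\omega_e/n$. By (4),
$$\sum_eq_e\Sigma_{ee}\le8r+1728\,n/r\le1744\sqrt n.\qquad∎$$

Lemma 4(a) is immediate. For Lemma 4(b), apply the minimax theorem to the bilinear function $\sum_eq_e\Sigma_{ee}$ on the compact simplex and the convex set $\mathcal C$. By Lemma 5(b),
$$\inf_{\Sigma\in\mathcal C}\max_e\Sigma_{ee}\le1744\sqrt n .$$
A consistent family has at most $n^2$ paths, so this is a strictly feasible semidefinite program of polynomial size. A feasible solution of value at most $1800\sqrt n$ can therefore be found in polynomial time. ∎

## B Privacy Analysis (Proof of Theorem 3)

An algorithm is $\rho$-zCDP if, for every $\alpha>1$, the order-$\alpha$ Rényi divergence between its output laws on adjacent inputs is at most $\alpha\rho$. We use two results of [BS16]. The parameters $\rho$ add under adaptive composition. Also, $\rho$-zCDP implies $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-differential privacy.

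Condition on $\hat y_0,\dots,\hat y_{t-1}$. This fixes $x_t$ and $\Sigma_t$, because paths are computed for all pairs, including those with no demand. One request changes $y(x_t,\bar\Lambda)$ by $\pm ha$, where $a$ is a path of $x_t$. Lemma 4 gives $a^\top\Sigma_t^{-1}a\le1$. The divergence between the two Gaussian measurements is therefore
$$\frac\alpha2\,h^2a^\top\left(\frac{Rh^2}{2\rho}\Sigma_t\right)^{-1}a\le\frac{\alpha\rho}R .$$
The whole sequence of measurements is thus $\rho$-zCDP, and $x_{\rm alg}$ is a function of it. Our choice of $\rho$ gives $2\sqrt{\rho\ln(1/\delta)}=\epsilon/2$ and $\rho\le\epsilon/2$. ∎

## C Performance Analysis (Proof of Theorem 4)

Write $v_t=y(x_t,\bar\Lambda)$ and $a_t=t(t+1)/2$. Then $\hat y_t=\bar y_t+\xi_t$, where
$$\bar y_t=\frac1{a_t}\sum_{i\le t}i\,v_i,\qquad \xi_t=\frac1{a_t}\sum_{i\le t}i\,Z_i,\qquad \bar y_0=\xi_0=0 .$$
In particular, $\bar y_R=y(x_{\rm alg},\bar\Lambda)$. All true load vectors lie in $[0,n^2\lambda_{\max}]^E$, whose Euclidean diameter is at most $U=n^3\lambda_{\max}$. We will also use
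$$\frac R{a_R^2}\sum_{t=1}^Rt^2=\frac{2(2R+1)}{3(R+1)}\le\frac43.\tag{5}$$

### C.1 Bounding the Noisy Objective

**Lemma 6.** *Let $\|\cdot\|$ be the $\ell_2$ or $\ell_\infty$ norm. Suppose that for all $y$ and $b$,*
$$\Phi(y+b)\le\Phi(y)+\langle\nabla\Phi(y),b\rangle+\tfrac\kappa2\|b\|^2 .$$
*Suppose also that $\mathbb E\|Z_t\|^2\le R\nu$ for all $t$, and that $R\ge U^2/\nu$. Then every fixed feasible load vector $y^*=y(x^*,\bar\Lambda)$ satisfies $\mathbb E\Phi(\hat y_R)\le\Phi(y^*)+18\kappa\nu$.*

*Proof.* Since $x_t$ uses shortest paths and $\Phi$ is convex,
$$\langle\nabla\Phi(\hat y_{t-1}),v_t-\hat y_{t-1}\rangle\le\langle\nabla\Phi(\hat y_{t-1}),y^*-\hat y_{t-1}\rangle\le\Phi(y^*)-\Phi(\hat y_{t-1}).$$
Convexity of the squared norm gives $\mathbb E\|\xi_{t-1}\|^2\le R\nu$. Hence
$$\mathbb E\|v_t+Z_t-\hat y_{t-1}\|^2\le3(U^2+2R\nu)\le9R\nu .$$
Let $g_t=\mathbb E\Phi(\hat y_t)-\Phi(y^*)$. The noise $Z_t$ has conditional mean zero, so smoothness gives
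$$g_t\le(1-\eta_t)g_{t-1}+\tfrac92\kappa\eta_t^2R\nu .$$
Multiply by $a_t$, and use $a_t(1-\eta_t)=a_{t-1}$ and $a_t\eta_t^2\le2$. Summing over $t$ gives $a_Rg_R\le9\kappa R^2\nu$, which proves the claim. ∎

In both applications below we take $R=\lceil U^2/\nu\rceil$. This is polynomial in $n$, $N$ and $T\lambda_{\max}$.

### C.2 Total Travel Time

Let $\Phi(y)=\sum_ey_ef_e(y_e)$, extending each summand to negative arguments by its tangent at zero. This function is convex, nondecreasing and $\kappa$-smooth in $\ell_2$. By Lemma 4(a), Lemma 6 applies with
$$\nu=104\,n\sqrt m\,h^2/\rho .$$
The $Z_t$ are martingale differences, so $\mathbb E\xi_R=0$. By (5), $\mathbb E\|\xi_R\|_2^2\le4\nu/3$.

It remains to pass from the noisy loads to the true loads. Let $y^*$ be optimal, and write
$$\Phi(y)-\Phi(y^*)=D(y)+B(y),\qquad D(y)=\langle\nabla\Phi(y^*),y-y^*\rangle .$$
Optimality gives $D(\bar y_R)\ge0$. Since $D$ is affine, $\mathbb ED(\hat y_R)=\mathbb ED(\bar y_R)\ge0$.

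The function $B$ is nonnegative and $\kappa$-smooth on $\mathbb R^E$, so $\|\nabla B\|_2^2\le2\kappa B$. It follows that
$$B(\bar y_R)\le B(\hat y_R)+\sqrt{2\kappa B(\hat y_R)}\,\|\xi_R\|_2+\tfrac\kappa2\|\xi_R\|_2^2\le2B(\hat y_R)+\kappa\|\xi_R\|_2^2 .$$
Combining these facts with Lemma 6 gives
$$\mathbb E\Phi(\bar y_R)-\Phi(y^*)\le2\bigl(\mathbb E\Phi(\hat y_R)-\Phi(y^*)\bigr)+\tfrac43\kappa\nu\le38\kappa\nu .$$
Substituting the values of $\nu$ and $\rho$ proves part (a).

### C.3 Maximum Load

Put $s^2=900\sqrt n\,h^2/\rho$ and $\Phi(y)=s\ln\sum_e\exp(y_e/s)$. This function is convex and nondecreasing, and
$$\max_ey_e\le\Phi(y)\le\max_ey_e+s\ln m .$$
Its second derivative in direction $b$ is $1/s$ times the variance of $b_e$ under the probability vector $\nabla\Phi(y)$. It is therefore $(1/s)$-smooth in $\ell_\infty$.

By Lemma 4(b), each coordinate of $Z_t$ is conditionally Gaussian with mean zero and variance at most $Rs^2$. The Gaussian tail bound and a union bound give $\mathbb E\|Z_t\|_\infty^2\le R\nu$ with $\nu=\Theta(s^2\log m)$.

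Successive conditioning and (5) also give $\mathbb E\exp(\theta\xi_{R,e})\le\exp(2\theta^2s^2/3)$ for every real $\theta$. Hence $\mathbb E\|\xi_R\|_\infty=O(s\sqrt{\log m})$.

Apply Lemma 6 with $\kappa=1/s$ and a feasible load vector $y^*$ whose maximum is smallest. We obtain
$$\mathbb E\Psi(x_{\rm alg},\bar\Lambda)\le\mathbb E\Phi(\hat y_R)+\mathbb E\|\xi_R\|_\infty\le\max_ey^*_e+s\ln m+\frac{18\nu}s+O\bigl(s\sqrt{\log m}\bigr).$$
The excess is $O(s\log n)$, which proves part (b). ∎
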